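# Optimal Explainable Clustering for Every Number of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An explainable clustering sends each point to one of $k$ centroids through an axis-parallel decision tree with $k$ leaves. Charikar and Hu (SODA 2022) showed that in $d$ dimensions the worst-case loss in $k$-means cost is $k^{1-2/d}$, up to poly-logarithmic factors. We ask how much second opinions help: each of $t$ such trees proposes a centroid, and the point keeps the closest proposal.

We answer this up to constant factors for every fixed $d\ge2$ and every $t$. For $t<d$, the answer is governed by the harmonic sum
$$p=\frac d{d-1}+\frac d{d-2}+\cdots+\frac d{d-t}.$$
There are always $t$ trees that give *every* point of $\mathbb R^d$ a centroid within $O(k^{1/p})$ times the distance to its nearest one, and this is optimal. When distances are raised to the power $z$ and summed, the optimal competitive ratio is $\Theta(k^{\max\{0,\,z/p-1\}})$. With $d$ trees, every point gets a constant-factor approximate nearest centroid, while $d-1$ trees can lose a polynomial factor.

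## 1 Introduction

A decision tree justifies each of its decisions by a list of comparisons that a person can check. This makes trees an attractive way to describe a clustering, whose true boundaries may involve all features at once. The description is only approximate, however. A point on the wrong side of a single threshold can be sent to a cluster far from its own.

Dasgupta, Frost, Moshkovitz, and Rashtchian [DFMR20] proposed measuring this loss by the *competitive ratio*, which compares a clustering given by a tree with $k$ leaves to the best unrestricted clustering. For $k$-means in arbitrary dimension, the ratio is $O(k\log\log k)$ [GPSY23] and can be $\Omega(k)$ [GJPS21, EMN22]. Charikar and Hu [CH22] determined it in every dimension $d\ge 2$ to be $k^{1-2/d}$ up to poly-logarithmic factors.

The lower bound in [CH22] comes from one unavoidable mistake. Every hyperplane that could split the centroids passes close to one of them and cuts off one of its points. A second tree could make its mistake elsewhere, so that the two trees correct each other. This suggests a question: *how does the loss depend on the number of trees, and how many trees ensure that no point is treated badly?*

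We say that a tree *explains* a set $Y$ of $k$ centroids if each leaf contains exactly one centroid. The tree proposes that centroid to all points in the leaf. A *forest* consists of $t$ trees, each of which explains $Y$, and it assigns each point to the closest proposal. The *stretch* of the forest is the supremum, over all $x\in\mathbb R^d\setminus Y$, of the distance from $x$ to its assigned centroid divided by its distance to $Y$.

**Our results.** Fix $d\ge2$, and for $1\le t<d$ define
$$p=p(t,d):=\sum_{m=1}^t\frac d{d-m}.$$
We show that the optimal worst-case stretch is $\Theta(k^{1/p})$ for $t<d$ (Theorems 4.1 and 5.3) and $\Theta(1)$ for $t\ge d$ (Theorem 3.1). The first few exponents of $k$ are as follows.

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| $d=2$ | $1/2$ | $0$ | $0$ | $0$ | $0$ |
| $d=3$ | $2/3$ | $2/9$ | $0$ | $0$ | $0$ |
| $d=4$ | $3/4$ | $3/10$ | $3/22$ | $0$ | $0$ |
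| $d=5$ | $4/5$ | $12/35$ | $12/65$ | $12/125$ | $0$ |

The same number $p$ determines the clustering cost. For the sum of $z$-th powers of distances, the optimal competitive ratio is
$$\Theta\big(k^{\max\{0,\,z/p-1\}}\big)$$
(Corollary 4.2 and Theorem 5.3). It is therefore bounded exactly when $z\le p$, with no logarithmic factor at $z=p$. One random forest, computed in expected polynomial time from the centroids alone, attains the optimal stretch and the optimal expected ratio for all $z$ together.

For $k$-means, two trees give a constant ratio in every fixed dimension. So do three trees combined by a vote that looks only at their proposals (Corollary 4.3). For one tree the formula gives $\Theta(k^{1-2/d})$, the bound of [CH22] without its logarithmic factors. Our constants grow much faster with $d$ than the polynomial factor in [CH22], so all of these are results for fixed dimension.

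**Technical overview.** The harmonic sum is easiest to see in the lower bound. To defeat $t$ trees, we place a $(d-1)$-dimensional instance that defeats $t-1$ trees in every axis-parallel integer hyperplane through a cube. Wherever the first tree cuts, it fails on an entire copy. Keeping all centroids $\Lambda$ apart makes the cube longer than each copy by a factor of $\Lambda^{1/(d-1)}$. The next level contributes $\Lambda^{1/(d-2)}$, and so on. The final instance has $O(\Lambda^p)$ centroids.

For the upper bound, we adopt two ideas of [CH22]: each threshold is chosen outside a *forbidden region*, and a *volume argument* shows that this region is small. We grow all trees together, from large scales to small, and keep nearby parallel cuts apart even when they belong to different trees. As with Chan's shifted quadtrees [Cha98], a small cube is then crossed by at most one large cut in each direction. A point can be misassigned by $t$ trees only near a flat of codimension at least $t$.

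A tree may misassign a point through several cuts. Instead of following the successive re-assignments as in [CH22], we describe their outcome: the cuts bound an orthant that is locally empty but almost contains a centroid. The apexes of such orthants form a set of small measure. We track the conditional probability of hitting these sets, in the spirit of Erdős and Selfridge [ES73]. Whenever another tree becomes involved, we apply Hölder's inequality and a volume argument on the flat formed by the earlier cuts. Each tree lowers the dimension of this flat, which produces the same harmonic sum.

**Related work.** Random cuts that depend only on the centroids were used in [MS21, GJPS21, EMN22]. For the $\ell_z^z$ cost in unrestricted dimension, the ratio of one tree is $k^{z-1}$ up to logarithmic factors [GJPS21, Kul26]. Laber and Murtinho [LM21] obtained $\Theta(k^{1-1/d})$ for explainable $k$-centers in fixed dimension. Their upper bound may move the centers and compares only the largest radii, whereas stretch compares each point to its own nearest centroid. Their grid is the base case of our lower bound.

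One can also enlarge a single tree by giving it extra leaves [MS22]. In fixed dimension, linear-size approximate Voronoi diagrams [AM02] achieve constant stretch by assigning several cells to a centroid. Our lower bounds depend on each tree being a complete explanation with one leaf per centroid.

In nearest neighbor search, following one root-to-leaf path is called *defeatist search*, and forests of k-d trees are widely used [SH08, ML14]. The analyses in [DS13, BD26] concern the probability of finding the exact nearest neighbor. A constant-factor approximation for all queries is known from $2\lceil d/2\rceil+1$ shifted quadtree orderings, with two candidates per ordering (see [CHJ20]). Our results determine the optimal worst-case approximation of defeatist search in $t$ k-d trees with one point per leaf and unrestricted depth. Trading trees against distortion is also studied for metric tree covers [CTX26], where the trees approximate pairwise distances. We know of no earlier such tradeoff for decision trees.

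**Paper organization.** Section 2 fixes notation. Section 3 treats the simpler case of $d$ trees and develops the shared tools. Section 4 treats $t<d$ trees, and Section 5 proves the lower bounds. Appendix A contains two helper claims.

## 2 Preliminaries

We write $x(j)$ for the $j$-th coordinate of $x$, and $Q(j)$ for the projection of a cube $Q$ to that coordinate. All distances use the $\ell_\infty$-norm $\|\cdot\|$. Since $d$ is fixed, the theorems also hold for the Euclidean norm. We write $|A|$ for the size of a finite set or for Lebesgue measure in the appropriate dimension.

The hyperplane $(j,\theta)$ has *direction* $j$, *threshold* $\theta$, and sides $\{x:x(j)\le\theta\}$ and $\{x:x(j)>\theta\}$. It *separates* two points if they lie on different sides. A decision tree recursively splits $\mathbb R^d$ by such hyperplanes, so each node has a box as its *region*.

Let $Y$ be a set of $k$ distinct centroids, and put $\ell_x=\min_{y\in Y}\|x-y\|$. If $T$ explains $Y$, then $T(x)$ is the centroid in the leaf of $x$. For data points $x_1,\ldots,x_n$ and $z\ge1$, the cost of $Y$ is $\sum_m\ell_{x_m}^z$. The cost of a forest $T_1,\ldots,T_t$ is $\sum_m\min_i\|x_m-T_i(x_m)\|^z$. Its competitive ratio is this cost divided by the least cost of any $k$ centroids.

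We prove the upper bounds in a slightly stronger form. Fix $1\le t\le d$ and $N\ge t$. For trees $T_1,\ldots,T_N$ that explain $Y$, define
$$\Delta_x:=\text{the $t$-th largest of }\ \|x-T_1(x)\|,\ldots,\|x-T_N(x)\|.$$
A bound on $\Delta_x$ holds for the forest formed by *any* $t$ of the trees. If $\ell_x=0$, then $\Delta_x=0$.

Asymptotic notation hides dependence on $d$, $N$, and $z$. Running times count operations on real numbers, including rounding, taking roots, and uniform sampling.

## 3 Explainable clustering with $d$ trees

**Theorem 3.1.** *Let $t=d$. There is a polynomial-time algorithm that takes $Y$ and outputs $N$ trees explaining $Y$ such that $\Delta_x\le O(1)\cdot\ell_x$ for all $x\in\mathbb R^d$.*

The definitions and lemmas of this section apply to every $t\le d$, except for the set $F_1$ and Lemma 3.9. We use a sufficiently large constant $K\ge2$, and we set $K'=8^{d+2}K$. The letter $C$ denotes constants that depend on $d$ and $N$ but *not* on $K$.

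### 3.1 Cuts, windows, and chains

The algorithm starts with $N$ one-node trees and performs $N(k-1)$ steps of the following form.

1. Among the leaves of all trees, take a leaf $v$ whose set $Y_v$ of centroids has the largest diameter $L$.
2. Take a direction $j$ in which $Y_v$ spans an interval of length $L$. Let $I$ be the middle third of that interval.
3. Split $v$ by a hyperplane $(j,\theta)$ with $\theta\in I\setminus F$, where the forbidden region $F$ is specified later.

We call such a step a *cut*. Its *scale* is $L$, its *centroids* are $Y_v$, and its *facet* is the intersection of the hyperplane with the region of $v$. Scales never increase over time. Both children of $v$ contain centroids, so the final trees explain $Y$.

**Lemma 3.2.** *Let $D=32^dN$. For every $M>0$ and every open cube $U$ of side $10M$, at most $D$ cuts of scale at least $M$ have facets that meet $U$.*

*Proof.* Fix one tree and keep only its cuts of scale at least $M$, which precede all its other cuts. Each threshold lies in a middle third, so every side of every leaf region has length at least $M/3$. A leaf region meeting $U$ therefore contains an open cube of side $M/3$ inside the cube of side $32M/3$ concentric with $U$. Hence at most $32^d$ leaves meet $U$. If a facet meets $U$, then both children of its node meet $U$. There are fewer than $32^d$ such nodes in this tree. ∎

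**Definition 3.3 (Window).** A *window* of side $R$, where $R$ is an integer power of $2$, is a closed cube of side $R$ with center in $(R/2)\mathbb Z^d$. Let $Q$ be a window of side $R=R_Q$.

- $Q$ is *relevant* if there are centroids $y\in Q$ and $y'\in Y$ with $R\le\|y-y'\|\le K'R$.
- A *hole* of $Q$ is a point $o\in Q$ with $\ell_o\ge R/8$.
- A cut $(j,\theta)$ *crosses* $Q$ if its scale is at least $KR$, one of its centroids lies in $Q$, and $\theta\in Q(j)$.

There are $O(k)$ relevant windows (Claim A.1). If a cut crosses $Q$, then its facet meets $Q$: take one of its centroids in $Q$ and change the $j$-th coordinate to $\theta$.

Let $Q_R(x)$ be a window of side $R$ whose center is closest to $x$, with ties broken by a fixed rule. Then
$$\{w:\|w-x\|\le R/4\}\subseteq Q_R(x)\subseteq\{w:\|w-x\|\le 3R/4\}.\tag{1}$$

**Definition 3.4 (Apex set).** For a window $Q$ of side $R$ and $\lambda>0$, let $Z(Q,\lambda)$ consist of all $a\in Q$ for which some $\sigma\in\{-1,1\}^d$ has both of the following properties.

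1. No $y\in Y\cap Q$ satisfies $\sigma(j)(y(j)-a(j))>0$ for all $j$.
2. Some $y\in Y\cap Q$ satisfies $\sigma(j)(y(j)-a(j))\ge-R/\lambda$ for all $j$.

The set $Z(Q,\lambda)$ shrinks as $\lambda$ grows.

**Lemma 3.5.** $|Z(Q,\lambda)|\le d2^dR^d/\lambda$.

*Proof.* By symmetry it suffices to bound by $dR^d/\lambda$ the measure of the set $Z'$ of points that qualify with $\sigma=\mathbf 1=(1,\ldots,1)$. Suppose $a$ and $a+s\mathbf 1$ both lie in $Z'$, with $s>R/\lambda$. The centroid given by property 2 for $a+s\mathbf 1$ then violates property 1 for $a$. So each line $\{b+s\mathbf 1:s\in\mathbb R\}$ meets $Z'$ in a set of parameters $s$ of measure at most $R/\lambda$.

Every point of $Q$ has the form $b+s\mathbf 1$ with $b$ in one of the $d$ lower faces of $Q$. For each face, the map $(b,s)\mapsto b+s\mathbf 1$ preserves measure. Thus $|Z'|\le dR^{d-1}\cdot R/\lambda$. ∎

For a set $\beta$ of cuts with distinct directions, let $G(\beta)$ be the intersection of their hyperplanes. We put $G(\emptyset)=\mathbb R^d$.

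**Definition 3.6 (Chain).** A *chain* $\gamma=(c_1,\ldots,c_m)$ is a sequence of cuts in chronological order that have distinct directions and belong to at most $t$ trees.

A cut in $\gamma$ is *opening* if no earlier cut in $\gamma$ belongs to its tree. Grouping the cuts by tree, in order of first appearance, divides $\gamma$ into *parts* $\gamma_1,\ldots,\gamma_s$. We write $L_i$ for the scale of the opening cut of $\gamma_i$.

A relevant window $Q$ *follows* $\gamma$ if every cut of $\gamma$ crosses $Q$ and, for each opening cut $c_b$, the flat $G(c_1,\ldots,c_{b-1})$ contains a hole of $Q$.

The chain is *$\lambda$-fatal* for $Q$ if $Q$ follows it, it has exactly $t$ parts, and
$$Q\cap G(\gamma_i)\subseteq Z(Q,\lambda)\qquad\text{for all } i\in[t].$$

A window that follows a chain also follows each prefix of it. A $\lambda$-fatal chain is $\lambda'$-fatal for all $\lambda'\le\lambda$.

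### 3.2 Making a single cut

Consider a step with leaf $v$, scale $L$, and direction $j$. Let $U$ be the open cube of side $10L$ centered at a fixed centroid of $Y_v$. The *neighbors* of the step are the earlier cuts, in any tree, whose facets meet $U$. By Lemma 3.2 there are at most $D$ of them. Any window crossed by the new cut lies in $U$. Consequently,
$$\text{an earlier cut that crosses a window crossed by the new cut is a neighbor.}\tag{2}$$

Let $F_0$ be the set of $\theta\in I$ within distance $L/K$ of the threshold of a neighbor with direction $j$. Then $|F_0|\le2DL/K$.

**Lemma 3.7.** *If every step avoids $F_0$, then the cuts that cross any one window have distinct directions.*

*Proof.* Suppose two cuts with the same direction cross a window of side $R$, and let $L$ be the scale of the later one. Their thresholds differ by at most $R\le L/K$. By (2), the later threshold lies in $F_0$, a contradiction. ∎

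Our volume argument is a packing bound of Whitney type. It holds on every flat and sums over all window sizes at once.

**Lemma 3.8.** *Let $G$ be an axis-parallel flat with $1\le\dim G\le e$. Let $\mathcal Q$ be a set of windows, each of which has side at most $L$, meets $Y_v$, and has a hole in $G$. Then*
$$\sum_{Q\in\mathcal Q}(R_Q/L)^e\le C.$$

*Proof.* Since $R_Q\le L$, we may assume $e=\dim G$. Choose a hole $o_Q\in G$ of each $Q$, and put $H_Q=\{w\in G:\|w-o_Q\|\le R_Q/16\}$. This set has $e$-dimensional measure $(R_Q/8)^e$.

Because $Q$ contains a centroid, every $w\in H_Q$ satisfies $R_Q/16\le\ell_w\le17R_Q/16$. For a given $w$, this leaves at most five values of $R_Q$. For each value there are at most $3^d$ choices of $Q$, since its center is within $9R_Q/16$ of $w$. All the sets $H_Q$ lie within distance $3L$ of a fixed centroid of $Y_v$. Hence $\sum_Q(R_Q/8)^e\le5\cdot3^d(6L)^e$. ∎

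For $t=d$, let $F_1$ be the set of $\theta\in I$ for which the new cut would be the last cut of a chain that is $K$-fatal for some relevant window. We take $F=F_0\cup F_1$ and choose any $\theta\in I\setminus F$. The next lemma shows that this is possible.

**Lemma 3.9.** *If $t=d$ and $K$ is sufficiently large, then $|F|\le L/6$.*

*Proof.* A chain with $d$ parts consists of $d$ opening cuts. By (2), there are at most $D^{d-1}$ choices for the sequence $\gamma$ of its first $d-1$ cuts. Fix one. Then $G(\gamma)$ is a line.

Every window for which the extended chain can be fatal meets $Y_v$, has side at most $L$, and has a hole on this line. By Lemma 3.8, the sides of these windows sum to at most $CL$. For each such window $Q$, fatality requires $\theta\in Q(j)$ and $\{a\in Q:a(j)=\theta\}\subseteq Z(Q,K)$. By Lemma 3.5 and Fubini's theorem, these thresholds have measure at most $CR_Q/K$. Summing over $Q$ and $\gamma$ and adding $|F_0|$ gives $|F|\le CL/K$. ∎

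### 3.3 Building a forest

We now show that every badly assigned point gives rise to a fatal chain. The second item of the lemma is needed only in Section 4.

**Lemma 3.10.** *Suppose every step avoids $F_0$. Let $x$ satisfy $\Delta_x\ge2K'\ell_x>0$. Then there are a power of two $R$, with $R\ge4\ell_x$ and $\Delta_x\le K'R$, and a chain $\gamma$ such that the following hold.*

1. *The window $Q=Q_R(x)$ is relevant, and $\gamma$ is $(R/\ell_x)$-fatal for $Q$.*
2. *Some part $\gamma_i$ has all its hyperplanes within distance $R/8$ of $x$, and at least one within distance $\ell_x$. The nearest centroid that none of these hyperplanes separates from $x$ is at a distance in $(R/4,K'R]$ from $x$.*

*Proof.* Write $\ell=\ell_x$ and $\Delta=\Delta_x$, and let $y$ be a centroid nearest to $x$. Select $t$ trees $T$ with $\|x-T(x)\|\ge\Delta$, including a tree $T^*$ for which equality holds.

*The window.* Let $R_0$ be the power of two with $2KR_0<\Delta\le4KR_0$, and put $Q_0=Q_{R_0}(x)$. At most $d$ cuts cross $Q_0$ by Lemma 3.7. We can therefore choose $R\in\{R_0/8,R_0/8^2,\ldots,R_0/8^{d+1}\}$ so that none of their hyperplanes is at a distance in $(R/8,R]$ from $x$. Then
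$$16KR<\Delta\le K'R/2,$$
and hence $R\ge4\ell$. By (1), the window $Q=Q_R(x)$ satisfies $y\in Q\subseteq Q_0$. It is relevant because $\|y-T^*(x)\|\in[\Delta-\ell,\Delta+\ell]\subseteq[R,K'R]$.

*The chain.* Let $T$ be a selected tree. Each centroid $y'\in Q$ differs from $T(x)$, so the paths of $x$ and $y'$ in $T$ diverge at some cut. Let $\Gamma_T$ be the set of cuts obtained in this way. It is nonempty because $y\in Q$, and
$$\text{every centroid in $Q$ is separated from $x$ by a hyperplane of $\Gamma_T$.}\tag{3}$$

The cut obtained from $y'$ has both $y'$ and $T(x)$ among its centroids, so its scale is at least $\Delta-R_0\ge KR_0$. Its threshold lies between the corresponding coordinates of $x$ and $y'$. It therefore crosses both $Q$ and $Q_0$. Its hyperplane is within $R$ of $x$, and hence within $R/8$ by the choice of $R$. By Lemma 3.7, the $t$ sets $\Gamma_T$ are the parts of a chain $\gamma$.

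*The holes.* Consider the opening cut of $\Gamma_T$. The earlier cuts of $\gamma$ use directions that $\Gamma_T$ does not use. Define a point $o$ by modifying $x$ as follows. In the direction of each earlier cut, set the coordinate to the threshold of that cut. In the direction of each cut of $\Gamma_T$, move the coordinate by $R/8$ further into the side containing $x$.

Then $\|o-x\|\le R/8$, and $o$ lies on the flat of the earlier cuts. A centroid at distance less than $R/8$ from $o$ would lie in $Q$ and on the same side as $x$ of every hyperplane of $\Gamma_T$. This contradicts (3). So $o$ is a hole, and $Q$ follows $\gamma$.

*Fatality.* Let $a\in Q\cap G(\Gamma_T)$. For each direction $j$ of $\Gamma_T$, put $\sigma(j)=1$ if $x(j)>a(j)$, and $\sigma(j)=-1$ otherwise. For every other $j$, choose $\sigma(j)$ so that $\sigma(j)(y(j)-a(j))\ge0$. Property 1 of Definition 3.4 follows from (3). Property 2 holds for $y$ with $\lambda=R/\ell$, since $\|x-y\|=\ell$. This proves item 1.

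For item 2, take the part $\Gamma_{T^*}$. Its hyperplane separating $x$ from $y$ is within $\ell$ of $x$. By (1) and (3), all centroids within $R/4$ of $x$ are separated from $x$. The centroid $T^*(x)$ is not separated from $x$, and its distance is $\Delta\le K'R$. ∎

*Proof of Theorem 3.1.* Since every step avoids $F_1$, no chain is $K$-fatal for any window. If $\Delta_x\ge2K'\ell_x>0$, then Lemma 3.10 gives $R/\ell_x<K$, and thus $\Delta_x<KK'\ell_x$.

For the running time, the relevant windows can be listed by examining all pairs of centroids. Membership of $a$ in $Z(Q,\lambda)$ is determined by comparing each $a(j)$ with the endpoints of $Q(j)$ and the $O(k)$ numbers $y(j)$ and $y(j)\pm R/\lambda$. So $Z(Q,\lambda)$ is a union of cells, possibly lower-dimensional, of a grid with $O(k^d)$ cells. It follows that $F$ is a union of polynomially many intervals and can be computed in polynomial time. ∎

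## 4 Explainable clustering with $t<d$ trees

Throughout this section, $t<d$ and $p=p(t,d)$.

**Theorem 4.1.** *There is a randomized algorithm with expected polynomial running time that takes $Y$ and outputs $N$ trees explaining $Y$ with the following properties.*

1. *Every output satisfies $\Delta_x\le O(k^{1/p})\cdot\ell_x$ for all $x\in\mathbb R^d$.*
2. *Every $x\in\mathbb R^d$ satisfies $\mathbb E[\Delta_x^p]\le O(1)\cdot\ell_x^p$.*

**Corollary 4.2.** *Let $N=t$. For every data set and every $z\ge1$, the expected cost of the forest is at most $O(k^{\max\{0,z/p-1\}})$ times the cost of $Y$. In particular, every data set has a forest of $t$ trees with this competitive ratio.*

*Proof.* For $z\le p$, apply Jensen's inequality to item 2. For $z>p$, write $\Delta_x^z=\Delta_x^{z-p}\Delta_x^p$, and bound the two factors by items 1 and 2. Now sum over the data points. For the last statement, choose an optimal $Y$. ∎

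The proposals can also be combined without measuring any distance to $x$, using a generalized median due to Nemirovski and Yudin [NY83] (see also [HS16]). Given $2t-1$ proposals, the *vote* selects one around which a ball of the smallest radius contains $t$ proposals, counted with multiplicity. If a centroid has a majority, it wins.

**Corollary 4.3.** *For $N=2t-1$, the vote selects a centroid within $3\Delta_x$ of $x$. Hence the bounds of Theorem 4.1 and Corollary 4.2 also hold for voting among $2t-1$ trees.*

*Proof.* At least $t$ proposals are within $\Delta_x$ of $x$, so the winning radius is at most $2\Delta_x$. Two sets of $t$ proposals must intersect, so the winning ball contains a proposal within $\Delta_x$ of $x$. ∎

With fewer than $d$ trees, we can no longer prevent all fatal chains. Instead, we arrange that the opening cuts of a fatal chain have very large scales compared to the window. Random cuts of such scales are unlikely to cross it.

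### 4.1 Potentials

Define
$$h_i=\sum_{m=i}^t\frac1{d-m}\quad(1\le i\le t+1),\qquad p_s=(d-s)h_{s+1}\quad(0\le s\le t).$$
Thus $p_0=p$ and $p_t=0$. For $1\le s\le t$, we have
$$p_s+1=(d-s)h_s=\Big(1-\frac1{d-s+1}\Big)p_{s-1}.\tag{4}$$
Changing the order of summation gives
$$\sum_{i=1}^t(1+h_i)=\sum_{m=1}^t\Big(1+\frac m{d-m}\Big)=p.\tag{5}$$

Let $\beta$ be a set of cuts with distinct directions that cross $Q$. Let $u(\beta,Q,\lambda)$ be the probability that a uniformly random point of $Q\cap G(\beta)$ lies in $Z(Q,\lambda)$. If $c_\theta$ is a cut $(j,\theta)$ in a direction that $\beta$ does not use, then Fubini's theorem and Lemma 3.5 give
$$\int_{Q(j)}u(\beta\cup\{c_\theta\},Q,\lambda)\,\mathrm d\theta=R_Q\,u(\beta,Q,\lambda),\qquad u(\emptyset,Q,\lambda)\le\frac C\lambda.\tag{6}$$

**Definition 4.4 (Potential).** For a chain $\gamma$ with $s$ parts and an index $i\in[s]$, define
$$\Phi_i(\gamma)=\sum_{Q\text{ follows }\gamma}\lambda_Q^{-p_s}\prod_{b=i}^s u(\gamma_b,Q,K\lambda_Q),\qquad\text{where }\lambda_Q=(L_i/R_Q)^{1/h_i}.$$

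This is a finite sum. It is determined by $Y$ and the cuts of $\gamma$, so later steps do not change it.

### 4.2 Making a single cut

Let $F_2$ be the set of $\theta\in I$ for which the new cut would be the last cut of a chain $\gamma$ with $\Phi_i(\gamma)\ge1$ for some $i$. We take $F=F_0\cup F_2$ and choose $\theta$ *uniformly at random* from $I\setminus F$. This maintains the invariant
$$\Phi_i(\gamma)<1\quad\text{for every chain $\gamma$ and every index $i$.}\tag{7}$$

**Lemma 4.5.** *If $K$ is sufficiently large, then $|F|\le L/6$ in every step. Consequently, given the past, the threshold has density at most $6/L$.*

*Proof.* By induction, (7) holds before the step. Let $c_\theta$ be the new cut with threshold $\theta$. Consider a chain $\gamma'=(\gamma,c_\theta)$ with $s$ parts, where $\gamma$ may be empty, and an index $i\in[s]$.

If $\Phi_i(\gamma')>0$ for some $\theta$, then by (2) all cuts of $\gamma$ are neighbors. So at most $d(D+1)^d$ pairs $(\gamma,i)$ matter. We prove for each pair that
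$$\int_I\Phi_i(\gamma,c_\theta)\,\mathrm d\theta\le CL/K.\tag{8}$$
Markov's inequality then gives $|F_2|\le CL/K$, which proves the lemma.

Let $\mathcal Q$ be the set of windows that follow $\gamma'$ for at least one $\theta\in I$. Each $Q\in\mathcal Q$ follows $\gamma$, meets $Y_v$, and has $R_Q\le L/K$. It contributes to the integral only when $\theta\in Q(j)$. The number $\lambda_Q$ does not depend on $\theta$.

*Case 1: the new cut is not opening.* Let $w_Q$ be the term of $Q$ in $\Phi_i(\gamma)$. If the new cut joins a part $\gamma_b$ with $b<i$, the term is unchanged for $\theta\in Q(j)$. If $b\ge i$, exactly one factor changes, and (6) applies to it. In both situations, the integral in (8) is at most
$$\sum_{Q\in\mathcal Q}R_Qw_Q\le\frac LK\,\Phi_i(\gamma)<\frac LK.$$

In the remaining cases the new cut is opening, so it forms the part $\gamma'_s$ by itself. Put $e=d-s+1\ge2$. The chain $\gamma$ has at least $s-1$ cuts and does not use direction $j$, so $1\le\dim G(\gamma)\le e$. Every $Q\in\mathcal Q$ has a hole in $G(\gamma)$. Lemma 3.8 yields
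$$\sum_{Q\in\mathcal Q}(R_Q/L)^e\le C.\tag{9}$$

*Case 2: the new cut is opening and $i=s$.* Here $\lambda_Q=(L/R_Q)^{1/h_s}$, so (4) gives $\lambda_Q^{-p_s-1}=(R_Q/L)^{e-1}$. By (6) and (9), the integral is at most
$$\sum_{Q\in\mathcal Q}\lambda_Q^{-p_s}\cdot\frac{CR_Q}{K\lambda_Q}=\frac{CL}K\sum_{Q\in\mathcal Q}(R_Q/L)^e\le\frac{CL}K.$$

*Case 3: the new cut is opening and $i<s$.* Put $U_Q=\prod_{b=i}^{s-1}u(\gamma_b,Q,K\lambda_Q)\in[0,1]$. The term of $Q$ in $\Phi_i(\gamma)$ is $w_Q=\lambda_Q^{-p_{s-1}}U_Q$. By (4),
$$\lambda_Q^{-p_s-1}U_Q\le w_Q^{1-1/e}.$$
Using (6) and then Hölder's inequality, we bound the integral by
$$\frac{CL}K\sum_{Q\in\mathcal Q}w_Q^{1-1/e}\,\frac{R_Q}L\le\frac{CL}K\Big(\sum_{Q\in\mathcal Q}w_Q\Big)^{1-1/e}\Big(\sum_{Q\in\mathcal Q}(R_Q/L)^e\Big)^{1/e}.$$
This is at most $CL/K$ by (7) and (9). ∎

### 4.3 Building a forest

We now fix $K$ and allow $O(\cdot)$ to depend on it. The next two lemmas concern one complete run of the $N(k-1)$ steps.

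**Lemma 4.6.** *Fix a window $Q$ of side $R$, numbers $M_1,\ldots,M_m\ge R$, and a Borel set $A\subseteq\mathbb R^m$. Consider the event that $Q$ is crossed by cuts $c_1,\ldots,c_m$, in this order, such that each $c_b$ has scale at least $M_b$ and the vector of thresholds lies in $A$. This event has probability at most*
$$|A|\prod_{b=1}^m\frac{12D}{M_b}.$$

*Proof.* Call a step *$M$-eligible* if its scale is at least $M$ and one of its centroids lies in $Q$. This is determined before its threshold is drawn.

Let $M\ge R$. An $M$-eligible cut with scale in $[M,2M)$ has a facet that comes within $5M/2$ of the center of $Q$. By Lemma 3.2 there are at most $D$ such cuts. Applying this to $M,2M,4M,\ldots$ shows that in every run,
$$\sum_{M\text{-eligible steps}}\frac1L\le\frac{2D}M.\tag{10}$$

We prove the lemma by induction on $m$ in a conditional form: the bound holds given any first $n$ steps, for cuts made after step $n$. The case $m=0$ is trivial, with the one-point space $\mathbb R^0$ having measure $1$.

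For $m\ge1$, take a union bound over the step that supplies $c_1$. This step must be $M_1$-eligible. Condition on everything up to and including its threshold $\theta$. By induction, the remaining cuts exist with probability at most $|A_\theta|\prod_{b\ge2}(12D/M_b)$, where $A_\theta$ is the section of $A$ at first coordinate $\theta$. By Lemma 4.5, the expectation of $|A_\theta|$ given the earlier steps is at most $6|A|/L$. Summing over the steps with (10) completes the induction. ∎

**Lemma 4.7.** *Let $Q$ be a relevant window of side $R$, and let $\lambda\ge1$.*

1. *The probability that some chain is $\lambda$-fatal for $Q$ is $O(\lambda^{-p})$.*
2. *Let $S\subseteq[d]$ be nonempty and $A\subseteq\mathbb R^S$ be Borel. The probability that some such chain has a part with direction set $S$ and threshold vector in $A$ is $O(\lambda^{1-p}|A|/R^{|S|})$.*

*Proof.* Let $\gamma$ be $\lambda$-fatal for $Q$, and let $i\in[t]$. Suppose $\lambda\ge K(L_i/R)^{1/h_i}$. Then all factors $u$ in the term of $Q$ in $\Phi_i(\gamma)$ equal $1$. Since $p_t=0$, that term equals $1$, contrary to (7). Therefore
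$$L_i>R(\lambda/K)^{h_i}\qquad\text{for all } i\in[t].\tag{11}$$

There are $O(1)$ possibilities for the sequence of directions and trees of a chain, so we fix one. Let $S_i$ be the direction set of the $i$-th part, and let $A_i\subseteq\mathbb R^{S_i}$ be Borel. Apply Lemma 4.6 with the scale bound $R\max\{1,(\lambda/K)^{h_i}\}$ for the $i$-th opening cut, and $R$ for all other cuts. By (11), the probability of a $\lambda$-fatal chain whose $i$-th part has threshold vector in $A_i$, for every $i$, is at most
$$O(1)\prod_{i=1}^t\frac{|A_i|}{R^{|S_i|}\lambda^{h_i}}.\tag{12}$$

For item 1, let $A_i$ consist of the threshold vectors that define a nonempty slice of $Q$ contained in $Z(Q,\lambda)$. Lemma 3.5 and Fubini's theorem give $|A_i|=O(R^{|S_i|}/\lambda)$. By (5), the bound (12) is $O(\lambda^{-p})$. For item 2, replace the set $A_i$ with $S_i=S$ by $A$. ∎

*Proof of Theorem 4.1.* Let $\lambda^*\ge2$ be a sufficiently large constant multiple of $k^{1/p}$. By Lemma 4.7 and Claim A.1, with probability at least $1/2$ a run creates no chain that is $\lambda^*$-fatal for a relevant window. The algorithm repeats independent runs until this happens.

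The condition can be checked in polynomial time because at most $d$ cuts cross each window. The grid description of $Z(Q,\lambda)$ in the proof of Theorem 3.1 shows that each potential is a step function of $\theta$ with polynomially many pieces. So each run also takes polynomial time.

If the output had $\Delta_x\ge K'\lambda^*\ell_x>0$ for some $x$, then Lemma 3.10 would give an $(R/\ell_x)$-fatal chain with $R/\ell_x\ge\lambda^*$. This proves item 1.

Conditioning on an event of probability at least $1/2$ at most doubles the expectation of a nonnegative variable. It therefore suffices to prove item 2 for a single run. Fix $x$ with $\ell=\ell_x>0$.

For nonempty $S\subseteq[d]$ and $\theta\in\mathbb R^S$, let $f_S(\theta)$ be the distance from $x$ to the nearest centroid that none of the hyperplanes $(j,\theta(j))$, $j\in S$, separates from $x$. Put $f_S(\theta)=\infty$ if there is no such centroid. Let $A_{S,R}$ be the set of all $\theta\in\mathbb R^S$ with
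$$\max_{j\in S}|\theta(j)-x(j)|\le R/8,\qquad\min_{j\in S}|\theta(j)-x(j)|\le\ell,\qquad R/4<f_S(\theta)\le K'R.$$
Combine Lemma 3.10 with item 2 of Lemma 4.7, taking $\lambda=R/\ell$. With $R$ ranging over the powers of two that are at least $4\ell$, we get
$$
\begin{aligned}
\mathbb E[\Delta_x^p]&\le(2K'\ell)^p+\sum_R\sum_S(K'R)^p\cdot O\Big((R/\ell)^{1-p}\,\frac{|A_{S,R}|}{R^{|S|}}\Big)\\
&=O(\ell^p)+O(\ell^{p-1})\sum_S\sum_R\frac{|A_{S,R}|}{R^{|S|-1}}.
\end{aligned}
$$
It remains to show that the sum over $R$ is $O(\ell)$ for each $S$.

Put $m=|S|-1$. Fix $j\in S$ and a value $\theta(j)$ within $\ell$ of $x(j)$. Write the other coordinates of $\theta$ as those of $x$ plus a vector $w\in\mathbb R^m$, and let $f(w)=f_S(\theta)$. Let $A'_R\subseteq\mathbb R^m$ be the corresponding section of $A_{S,R}$.

If $w\in A'_R$, then $f(w)/K'\le R<4f(w)$ and $\|w\|<f(w)$. So each $w$ belongs to $O(1)$ of the sets $A'_R$. For $m=0$, this already gives $\sum_R|A'_R|/R^m=O(1)$. For $m\ge1$, it gives
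$$\sum_R\frac{|A'_R|}{R^m}\le O(1)\int_{\{w:\|w\|<f(w)\}}f(w)^{-m}\,\mathrm dw.$$
Moving a hyperplane away from $x$ enlarges the side containing $x$, so $f$ is non-increasing along every open ray from the origin. By Claim A.2, the integral is $O(1)$. Integrating over the interval of length $2\ell$ for $\theta(j)$ and summing over $j\in S$ gives the required bound $O(\ell)$. ∎

## 5 Lower Bound

We construct point sets in which every possible cut passes close to a hard instance for the remaining trees.

A *$0$-blocker* in $\mathbb Z^e$ is any nonempty finite subset. For $r\ge1$, an *$r$-blocker* is a set $P\subseteq\mathbb Z^e$ contained in a box $\prod_j[\alpha_j,\beta_j]$, with integers $\alpha_j<\beta_j$, that has the following property. For every direction $j$ and every integer $n\in[\alpha_j,\beta_j]$, the slice $\{y\in P:y(j)=n\}$ contains an $(r-1)$-blocker when viewed as a subset of $\mathbb Z^{e-1}$.

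**Lemma 5.1.** *Let $0\le r<e\le d$ and $\Lambda\ge1$ be integers, and put $g=\sum_{m=1}^r1/(e-m)$. There is an $r$-blocker $P\subseteq\{0,\ldots,M\}^e$ with pairwise distances at least $\Lambda$ such that*
$$M+\Lambda=O(\Lambda^{1+g})\qquad\text{and}\qquad|P|=O(\Lambda^{eg}).$$

*Proof.* We use induction on $r$. For $r=0$, take the origin and $M=0$.

For $(r,e)=(1,2)$, we use the grid of [LM21]. Let $b=\Lambda+1$, $M=b^2-1$, and
$$P=\{(bu+v,\ bv+u):u,v\in\{0,\ldots,b-1\}\}.$$
Each coordinate takes every value in $\{0,\ldots,M\}$. Two points with parameters $(u,v)\ne(u',v')$ are at distance at least $(b-1)\max\{|u-u'|,|v-v'|\}\ge\Lambda$.

Now let $r\ge1$ and $e\ge3$. Let $P'\subseteq\{0,\ldots,M'\}^{e-1}$ be the blocker for $(r-1,e-1)$, whose exponent is $g'=g-1/(e-1)$. Put
$$w=M'+\Lambda,\qquad b=\lceil\Lambda^{1/(e-1)}\rceil,\qquad M=ebw,$$
and choose an injection $\varphi:\{0,\ldots,\Lambda-1\}\to\{0,\ldots,b-1\}^{e-1}$. For $j\in[e]$ and $n\in\{0,\ldots,M\}$, let $P_{j,n}$ consist of the points whose $j$-th coordinate is $n$ and whose other coordinates form a point of
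$$P'+w\,\varphi(n\bmod\Lambda)+(j-1)bw\,\mathbf 1.$$
These other coordinates lie in $[(j-1)bw,\ jbw-\Lambda]$. Hence $P=\bigcup_{j,n}P_{j,n}$ is an $r$-blocker with box $[0,M]^e$.

Distances within one copy $P_{j,n}$ are at least $\Lambda$. For points in different copies $P_{j,n}$ and $P_{j',n'}$, there are three cases.

- If $j\ne j'$, they differ by at least $\Lambda$ in any third coordinate, which exists because $e\ge3$.
- If $j=j'$ and $n\equiv n'\pmod\Lambda$, they differ by at least $\Lambda$ in coordinate $j$.
- Otherwise, they differ by at least $w-M'=\Lambda$ in a coordinate where the two values of $\varphi$ differ.

Finally, $M+\Lambda=O(\Lambda^{1/(e-1)}\Lambda^{1+g'})=O(\Lambda^{1+g})$, and
$$|P|=e(M+1)|P'|=O(\Lambda^{1+g+(e-1)g'})=O(\Lambda^{eg}).\qquad\blacksquare$$

The next lemma allows the centroids to be perturbed. This lets us handle forests that choose their own centroids.

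**Lemma 5.2.** *Let $P\subseteq\mathbb Z^d$ be a $t$-blocker, where $t<d$. For each $y\in P$, let $\hat y$ satisfy $\|\hat y-y\|<1/2$. Consider $t$ decision trees in which every leaf contains at most one of the points $\hat y$. Then there are $y\in P$ and $x\in y+\{-2,0,2\}^d$ such that $x$ and $\hat y$ lie in different leaves of every tree.*

*Proof.* We treat the trees one at a time. After $i$ trees, we have:

- a set $J$ of $d-i$ free directions;
- a set $P_i\subseteq P$ whose points agree outside $J$ and form a $(t-i)$-blocker in the coordinates $J$;
- for each $j\notin J$, a prescribed value $x(j)$ that differs by $2$ from the common $j$-th coordinate of $P_i$.

Call a pair $(y,x)$ *admissible* if $y\in P_i$, $x\in y+\{-2,0,2\}^d$, and $x$ has the prescribed values. We maintain that the first $i$ trees put $x$ and $\hat y$ in different leaves for every admissible pair. Initially, $J=[d]$ and $P_0=P$.

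Let $i<t$, and let $\prod_{j\in J}[\alpha_j,\beta_j]$ be the box of the blocker $P_i$. Walk down the next tree for as long as all admissible points $x$ take the same branch.

Suppose the walk stops at a hyperplane $(j,\theta)$ that separates two such points. Then $j\in J$ and $\alpha_j-2\le\theta<\beta_j+2$. Since $\alpha_j<\beta_j$, some integer $n\in[\alpha_j,\beta_j]$ satisfies
$$\theta\in[n-2,\ n-\tfrac12]\qquad\text{or}\qquad\theta\in[n+\tfrac12,\ n+2).$$
Prescribe $x(j)=n-2$ in the first case and $x(j)=n+2$ in the second. Every admissible $x$ reaches this node. With the prescribed value, the hyperplane separates $x$ from $\hat y$ whenever $y(j)=n$.

If instead the walk reaches a leaf, that leaf contains $\hat y$ for at most one $y\in P_i$. Choose any $j\in J$ and an integer $n\in[\alpha_j,\beta_j]$ that differs from the $j$-th coordinate of this $y$, if there is one. Prescribe $x(j)=n+2$.

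In both cases, remove $j$ from $J$ and let $P_{i+1}$ be a $(t-i-1)$-blocker in the slice $\{y\in P_i:y(j)=n\}$. The new admissible pairs were admissible before, and the new tree separates each of them. After $t$ trees, $P_t$ is nonempty, so an admissible pair remains. ∎

**Theorem 5.3.** *Let $1\le t<d$, $p=p(t,d)$, and $k\ge2$.*

1. *There is a set $Y$ of $k$ centroids in $\mathbb R^d$ for which every forest of $t$ trees has stretch $\Omega(k^{1/p})$.*
2. *For every $z\ge1$, there is a data set in $\mathbb R^d$ on which every forest of $t$ trees, with any set of at most $k$ centroids, has competitive ratio $\Omega(k^{\max\{0,z/p-1\}})$.*

*Proof.* Let $\Lambda=\lfloor\varepsilon k^{1/p}\rfloor$ for a sufficiently small constant $\varepsilon>0$. Stretch and competitive ratio are always at least $1$, so we may assume $\Lambda\ge6$. Lemma 5.1 with $(r,e)=(t,d)$ gives a $t$-blocker $P$ of size $O(\Lambda^p)$, which is at most $k$. Add distant points to obtain a set $Y$ of exactly $k$ points with pairwise distances at least $\Lambda$.

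For item 1, apply Lemma 5.2 with $\hat y=y$. The resulting point $x$ has $0<\ell_x\le2$, while every proposal is at distance at least $\Lambda-2$ from $x$.

For item 2, the data set contains, for each $y\in Y$, the points of $y+\{-2,0,2\}^d$ and $\lceil(2\Lambda)^z\rceil$ further copies of $y$. The centroids $Y$ have cost $O(k)$ on it.

Consider any forest. If some $y\in Y$ has no centroid of the forest at distance less than $1/2$, then the copies of $y$ cost at least $\Lambda^z$. Otherwise the centroids are exactly $k$ points $\hat y$, one for each $y\in Y$, with $\|\hat y-y\|<1/2$. Lemma 5.2 then gives a data point whose proposals are all at distance at least $\Lambda-5/2$. In both cases the competitive ratio is $\Omega(\Lambda^z/k)=\Omega(k^{z/p-1})$. ∎

## A Helper lemmas and claims

The first claim is a version of the standard counting argument behind compressed quadtrees and well-separated pair decompositions [CK95]. We prove it using the farthest-first order [Gon85].

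**Claim A.1.** *For fixed $K$, there are $O(k)$ relevant windows.*

*Proof.* Order the centroids as $y_1,\ldots,y_k$ so that each $y_m$ is farthest from its predecessors, and let $r_m$ be its distance to them. Put $r_1=\infty$. The sequence $r_m$ is non-increasing, and for every $\rho>0$, each centroid is within $\rho$ of the prefix $\{y_m:r_m>\rho\}$.

Let $Q$ be a relevant window of side $R$, witnessed by $y\in Q$ and $y'$ with $\delta=\|y-y'\|\in[R,K'R]$. Taking $\rho=\delta/3$, we find prefix points within $\delta/3$ of $y$ and of $y'$. These two points are distinct and at most $5\delta/3$ apart. The later one, say $y_m$, satisfies $\delta/3<r_m\le5\delta/3$ and $\|y_m-y\|\le4\delta/3$.

Charge $Q$ to $m$. Every window charged to $m$ has side $\Theta(r_m)$ and lies within $O(r_m)$ of $y_m$. There are $O(1)$ such windows. ∎

**Claim A.2.** *Let $m\ge1$, and let $f:\mathbb R^m\to(0,\infty]$ be measurable and non-increasing along every open ray from the origin. Then*
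$$\int_{\{w:\|w\|<f(w)\}}f(w)^{-m}\,\mathrm dw\le2^m.$$

*Proof.* Write $w=r\omega$ with $\|\omega\|=1$. Then $\mathrm dw=r^{m-1}\,\mathrm dr\,\mathrm d\omega$, where the boundary of $[-1,1]^m$ has total measure $m2^m$.

Fix $\omega$. The values $r>0$ with $r<f(r\omega)$ form an initial interval. For any $r^*$ in this interval and any $0<r\le r^*$, we have $f(r\omega)\ge f(r^*\omega)>r^*$. Therefore $\int_0^{r^*}r^{m-1}f(r\omega)^{-m}\,\mathrm dr\le1/m$. Let $r^*$ tend to the end of the interval and integrate over $\omega$. ∎
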